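# Going in Circles: Large Stable Submarriages Are Hard to Find Even for Cyclic Preferences, Given the PCP Theorem for PPAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2014, Ostrovsky and Rosenbaum introduced the maximum stable submarriage problem (3G-MSS) for three genders of size $n$. They asked whether it has a constant factor approximation, and whether it is hard to approximate for consistent preferences. We address both questions with a lower bound for complete *cyclic* preferences: women rank only men, men rank only dogs, and dogs rank only women.

We rely on the PCP theorem for PPAD, proved in a 2026 preprint of OpenAI. Given that theorem, finding a stable submarriage with $\varepsilon n$ families is PPAD-complete for every fixed $0<\varepsilon\le 1/3$. Moreover, for some $c>0$, no polynomial time algorithm approximates 3G-MSS within a factor $2^{-c(\log n)^{1/4}}$ unless PPAD is solvable in quasipolynomial time. Both results carry over to consistent preferences.

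## 1 Introduction

### 1.1 Previous Work

Knuth [8] proposed extending stable marriage to three genders (3GSM), and singled out the cyclic case. Alkan [2] showed that general preferences may have no stable marriage, and Ng and Hirschberg [10] proved that deciding existence is NP-complete. The same is true for consistent preferences, by Huang [6]. For cyclic preferences, NP-completeness is due to Biró and McDermid [4] when lists are incomplete, and to Lam and Plaxton [9] when they are complete.

The closest work is that of Ostrovsky and Rosenbaum [12], who defined 3G-MSS. Here one may discard players, and must marry as many as possible with no unstable triple among the married. They state that approximation within some factor close to 1 is NP-hard for general preferences. Their Open Problem 5.1 asks for a constant factor approximation. Their Open Problem 5.4 asks whether approximation stays hard for consistent preferences. We do not use their theorems.

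A separate line of work concerns solutions that are guaranteed to exist. Aharoni and Fleiner [1] showed that every hypergraph with preferences has a fractional stable matching, and Kintali et al. [7] showed that finding one is PPAD-complete. Csáji [5] recently proved PPAD-hardness for integral stable matchings in unimodular hypergraphs, and for near-feasible matchings with couples. These reductions use incomplete lists and require stability throughout the instance, so they do not apply when most players may be discarded.

### 1.2 Overview of our results

The hardness statements below use the PCP theorem for PPAD (Theorem 2.1), conjectured in [3] and proved in the preprint [11]. Our reduction, Theorem 3.1, is unconditional.

#### 1.2.1 Cyclic preferences

**Theorem 1.1.** Assume Theorem 2.1, and fix $0<\varepsilon\le 1/3$. For complete cyclic preferences, finding a stable submarriage with at least $\varepsilon n$ families is PPAD-complete. For every fixed $\delta>0$, the problem remains PPAD-hard if the submarriage may contain $n^{3-\delta}$ unstable triples.

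**Theorem 1.2.** Assume Theorem 2.1. There is a constant $c>0$ such that no polynomial time algorithm approximates 3G-MSS for complete cyclic preferences within a factor $2^{-c(\log n)^{1/4}}$, unless every problem in PPAD is solvable in quasipolynomial time.

A stable submarriage with $n/3$ families always exists (Section 4). The difficulty lies entirely in finding one.

#### 1.2.2 Consistent preferences

**Corollary 1.3.** Under the same assumptions, Theorems 1.1 and 1.2 hold for consistent preferences in the model of [12].

Under these assumptions, the 3G-MSS part of Open Problem 5.4 has a positive answer. Open Problem 5.1 has a negative answer unless PPAD is solvable in polynomial time.

The proof faces two obstacles. A solver can discard any given gadget. Also, a player with a cyclic list sees only one partner, so cannot object to a family as a whole.

We therefore place gadgets at many nested scales along a common ranking of the players. The density of married players cannot fluctuate at every scale, by an entropy increment argument of the kind used for regularity lemmas [13]. At a scale where it is steady, some gadget has almost uniform density and no outside options better than its own. Its families then solve the original problem.

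## 2 Background and Definitions

### 2.1 Stable submarriages

There are three *genders* $A,B,D$ of $n$ *players* each: women, men and dogs. A *family* $f=(f_A,f_B,f_D)$ has one player of each gender. A *submarriage* $S$ is a set of disjoint families, whose members are called *married*.

In the model of [12], each player strictly ranks all pairs from the other two genders. A triple of married players, one of each gender, is *unstable* if all three strictly prefer it to their families. A submarriage is *stable* if it has no unstable triple. The problem 3G-MSS is to find a largest stable submarriage.

### 2.2 Cyclic and consistent preferences

Order the genders cyclically as $A\to B\to D\to A$. Write $X^+$ and $X^-$ for the genders after and before $X$. The *successor* of $f_X$ in a family $f$ is $f_{X^+}$.

With *complete cyclic preferences*, each player of gender $X$ strictly ranks all of $X^+$ and compares families by successor alone. A triple is unstable only if all three members strictly improve. This notion is often called weak stability.

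Preferences over pairs are *consistent* if each player's ranking of one partner does not depend on the other partner. Cyclic preferences have a consistent *extension*: compare pairs by the successor, and break ties by a fixed order on the remaining gender. A triple that is unstable for the cyclic preferences is unstable for the extension.

### 2.3 Hardness of truncated systems

A *generalized circuit* has nodes with values in $[0,1]$, and may contain cycles. Each gate has at most two inputs and one output, and each node is the output of at most one gate. A gate is *$\varepsilon_0$-satisfied* under the following conditions.

- The arithmetic gates are constants, scaling by a rational in $[0,1]$, copying, and addition and subtraction truncated to $[0,1]$. Their outputs must be correct within $\varepsilon_0$.
- A comparison of $x$ and $y$ outputs at least $1-\varepsilon_0$ if $x<y-\varepsilon_0$, and at most $\varepsilon_0$ if $x>y+\varepsilon_0$.
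- The gates And, Or and Not treat values at most $\varepsilon_0$ as false and values at least $1-\varepsilon_0$ as true. They must output the correct truth value whenever their inputs determine it.

**Theorem 2.1 (PCP theorem for PPAD [11]).** There are rational constants $0<\varepsilon_0<1/10$ and $0<\delta_0<1$ for which the following is PPAD-hard. Given a generalized circuit, find a rational assignment of polynomial encoding length that $\varepsilon_0$-satisfies all but a $\delta_0$ fraction of the gates.

Write $[x]=\min(1,\max(0,x))$. A *truncated system* consists of equations
$$z_j=\Big[\beta_j-\sum_{i\in \mathrm{In}(j)}z_i\Big],\qquad j=1,\dots,N.$$
Each $\beta_j$ lies in a fixed finite set of positive rationals. Each multiset $\mathrm{In}(j)$ has size at most a constant $d$, and each variable occurs at most $d$ times on the right. A *solution* is a point of $[0,1]^N$ at which the absolute errors of the equations sum to at most $\delta_1N$.

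**Lemma 2.2.** For suitable constants, including $\delta_1>0$, the problem in Theorem 2.1 reduces in polynomial time to solving a truncated system.

The proof is in Appendix A.

## 3 Hardness of Approximation

**Theorem 3.1.** There is a constant $C$ with the following property. Given a truncated system with $N\ge2$ variables and integers $s\ge1$ and $h\ge2$, one can construct complete cyclic preferences with $n=hn_0$ players of each gender, where $n_0\le(2^sN)^{Cs^3}$ does not depend on $h$. Any submarriage with at least $n/2^s$ families and fewer than $h^3/4$ unstable triples yields a solution of the system. Construction and decoding take time polynomial in $n$.

### 3.1 A cyclic gadget

A *gadget* is a set of *types*. Each type $u$ has a gender, a *capacity* $\mathrm{cap}(u)>0$, and an ordered *list* of some types of the next gender.

An *assignment* gives nonnegative weights to triples. A triple has one entry for each gender, which is either a type or the symbol $*$, standing for an outsider. The *load* of a type is the total weight of the triples containing it. The *error* of the assignment is $\sum_u|\mathrm{load}(u)-\mathrm{cap}(u)|$.

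A type ranks its listed types in order, above all unlisted types and $*$. It *wants* a listed type $v$ if some triple of positive weight gives it a successor ranked below $v$. The assignment is *stable* if there are no types $u,v,w$ such that $u$ wants $v$, $v$ wants $w$, and $w$ wants $u$.

**Lemma 3.2.** There are constants $\delta_2>0$ and $q\in\mathbb N$ such that a truncated system can be converted in polynomial time into a gadget with the following properties. Its capacities are multiples of $1/q$ and sum to $O(N)$. Every stable assignment with error at most $\delta_2N$ yields a solution of the system in polynomial time.

The proof is in Appendix B.

### 3.2 The Embedding

Let $W=O(N)$ be an integer at least $10\cdot41^3$ times the total capacity of the gadget. Fix a constant integer $Q\ge500$ with $1500W/Q\le\delta_2N$, and put $\gamma=1/Q$. Define
$$\Gamma=\{i2^e: Q\le i\le2Q,\ 0\le e\le2s+8\},\qquad \kappa=(2Q)!\,2^{2s+8},\qquad K=|\Gamma|^2,$$
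$$t=216Q^2(s+1)K,\qquad \Lambda=2^{s+10}tq^3W\kappa,\qquad n=h\Lambda^{3t+1}.$$
Every element of $\Gamma$ divides $\kappa$. Since $t=O(s^3)$ and $\log\Lambda=O(s+\log N)$, the number $n_0=\Lambda^{3t+1}$ has the required size.

There are $t$ *levels*. For $1\le\ell\le t$, put $k_A(\ell)=Q2^{s+4}$, and let $(k_B(\ell),k_D(\ell))$ run through $\Gamma^2$ with period $K$. The *unit* of gender $X$ at level $\ell$ is
$$U_X(\ell)=k_X(\ell)\,n/\Lambda^\ell .$$
The units vary because a solver may use the three genders at very different densities. Some level in each period will compensate for this.

**Cells and groups.** Number the players of each gender from $1$ to $n$. The *groups* of level $0$ are the three genders. For $\ell\ge1$, cut each level $\ell-1$ group of gender $X$ into consecutive *cells* of level $\ell$, each with $WU_X(\ell)$ players. Then cut each cell into consecutive groups of level $\ell$:

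- one group $(\iota,u)$ of size $\mathrm{cap}(u)U_X(\ell)$, for each $\iota\in(\mathbb Z/41)^3$ and each type $u$ of gender $X$;
- one *plain* group containing the remaining players.

The *capacity* of a group is its size divided by $U_X(\ell)$. A plain group has capacity at least $9W/10$.

The size of a level $\ell$ group is a multiple of $n/(q\Lambda^\ell)$, which is a multiple of the size of a level $\ell+1$ cell. Hence these cuts are possible, and each gender has at most $q\Lambda^\ell$ groups of level $\ell$. A level $\ell$ cell has at most
$$Z_\ell=W\kappa n/\Lambda^\ell$$
players.

Number the level $\ell$ cells of each gender consecutively, and let $c_\ell(y)$ be the number of the cell containing player $y$. A group $(\iota,u)$ of gender $X$ is *live* if its cell number is congruent to $\iota_X$ modulo $41$. A live group $(\iota,u)$ *lists* every live group $(\iota,v)$ of the same level such that $v$ is on the list of $u$. Other groups list nothing.

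**Preferences.** A player $x$ compares two players of the next gender at the first level $\ell$ where their groups differ.

1. If their level $\ell$ cells differ, $x$ prefers the earlier cell.
2. Within one cell, $x$ first ranks the groups listed by $x$'s own level $\ell$ group, in list order. Next comes the plain group, and then the other groups in numerical order.
3. If the two players share a level $t$ group, $x$ prefers the smaller number.

This defines a linear order. We say that $x$ *clearly prefers* one player to another if rule 1 or rule 2 decides the comparison. All members of a level $\ell$ group rank the level $\ell$ groups of the next gender as blocks, and in the same order. We may therefore speak of one group preferring another.

### 3.3 Separating the boxes

Fix a submarriage $S$ as in Theorem 3.1. A *box* of level $\ell$ in a set of families is a nonempty class consisting of all its families that use the same three level $\ell$ groups.

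Obtain $S_1$ from $S$ by deleting every level $t$ box with fewer than $h$ families. This deletes at most $h(q\Lambda^t)^3=q^3n/\Lambda$ families.

For a family $f$ and a married player $y$ of gender $X$, say that $y$ *displaces* $f_X$ if both of the following hold:

- $y$ clearly prefers $f_{X^+}$ to its own successor;
- $f_{X^-}$ clearly prefers $y$ to $f_X$.

**Lemma 3.3.** Among the players married in $S_1$:

- **(R1)** there is no triple in which every member clearly prefers its successor in the triple to its own successor;
- **(R2)** no player displaces another.

*Proof.* If (R1) fails, replace each of the three players by any player of the same gender from the same level $t$ box. This gives at least $h^3$ unstable triples.

For (R2), suppose by symmetry that a woman $y$ displaces $f_A$. Choose any woman $y'$ from the level $t$ box of $y$. Choose families $f',f''$ from the level $t$ box of $f$ with $f''_D<f'_D$. Then $(y',f'_B,f''_D)$ is unstable. The woman and the dog improve by hypothesis, and the man improves by rule 3. This gives at least $h\binom h2\ge h^3/4$ unstable triples. ∎

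Let a group *rank the boxes through it* first by its preference for the successor group, and then by that successor's preference for the third group. This is a linear order.

**Lemma 3.4.** $S_1$ has at most $3q\Lambda^\ell$ boxes of level $\ell$.

*Proof.* It suffices to show that every box is ranked last by one of its groups. Suppose that $P=(u,v,w)$ is not. Call a group of $P$ *loose* if some box gives it a worse successor group than $P$ does.

Since $P$ is not last for $u$, either $u$ or $v$ is loose. The same holds for the pairs $v,w$ and $w,u$. Thus at least two groups are loose, and by (R1) exactly two are. By symmetry, let them be $u$ and $v$.

The box $P$ is not last for $w$, and $w$ is not loose. So there is a box $(u,v',w)$ with $u$ preferring $v$ to $v'$. Some member of $v$ has a successor in a group worse than $w$. That player displaces the $v'$-member of any family in $(u,v',w)$, contradicting (R2). ∎

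Let $P$ be a box of level $\ell<t$. Its *span* $I_X(P)$ is the smallest union of consecutive level $\ell+1$ cells containing its members of gender $X$.

**Lemma 3.5.** There is $T\subseteq S_1$ with $|T|\ge n/2^{s+1}$ such that, for every $0\le\ell<t$:

1. distinct level $\ell$ boxes of $T$ have disjoint spans in each gender;
2. every level $\ell$ box of $T$ has at least $90Z_{\ell+1}$ families.

*Proof.* To *trim* a set of families, delete every family that, for some $\ell<t$, has a member in the last cell of the corresponding span of its level $\ell$ box. Let $S_2$ be the result of trimming $S_1$.

Consider level $\ell$ boxes $P,P'$ of $S_1$ that share their group of gender $X$, and suppose that this group ranks $P$ above $P'$. We claim that
$$c_{\ell+1}(f_X)\le c_{\ell+1}(g_X)\qquad\text{for } f\in P\cap S_2,\ g\in P'. \tag{1}$$

Suppose first that the successor groups differ. Then $g_X$ clearly prefers $f_{X^+}$ to $g_{X^+}$. If (1) failed, $g_X$ would displace $f_X$. In this case (1) holds for all $f\in P$.

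Suppose next that the successor groups coincide. The first case then applies in gender $X^+$, so $g_{X^+}$ lies in or after the last cell of $I_{X^+}(P)$. Since $f$ survived trimming, $f_{X^+}$ lies in an earlier cell. Again $g_X$ clearly prefers $f_{X^+}$ to $g_{X^+}$, and (R2) gives (1).

Trimming a second time makes (1) strict, which proves property 1. Now repeatedly delete any box that violates property 2, and call the result $T$. Property 1 is preserved.

Each level $\ell$ box of $S_1$ is charged at most $(3+3+90)Z_{\ell+1}$ deleted families. By Lemma 3.4,
$$|S\setminus T|\le \frac{q^3n}{\Lambda}+\frac{288\,tqW\kappa n}{\Lambda}\le\frac{n}{2^{s+1}}.\qquad∎$$

From now on, boxes, spans and marriages refer to $T$. The spans of a box contain the spans of its sub-boxes. By property 1, the only married players in a span of $P$ are members of $P$.

### 3.4 Finding a box of uniform density

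Let $P$ be a box of level $\ell-1$, and let $\lambda>0$. For a level $\ell$ group $v$ in a span of $P$, define $\mathrm{load}(v)$ as the number of its married players divided by $\lambda$. The *error* of a level $\ell$ cell is the sum of $|\mathrm{load}(v)-\mathrm{cap}(v)|$ over its groups.

**Lemma 3.6.** There are a level $\ell$, a box $P$ of level $\ell-1$, and $\lambda>0$ such that, with $m=|P|/(\lambda W)$:

1. $m\ge90$;
2. each span of $P$ has at most $(1+\gamma)m$ cells;
3. the errors of the cells in the three spans sum to at most $5\gamma mW$.

*Proof.* Let $\rho_j(y)$ be the fraction of married players in the level $j$ group of $y$. Put
$$H_X(j)=\frac1{|T|}\sum_{f\in T}\ln\rho_j(f_X).$$
On each gender, $\rho_j/|T|$ is a probability distribution. For $j<j'$, the difference $H_X(j')-H_X(j)$ is the relative entropy of $\rho_{j'}/|T|$ with respect to $\rho_j/|T|$. Hence $H_X$ is nondecreasing. It lies in $[-(s+1),0]$ because $|T|\ge n/2^{s+1}$.

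There are $t/K=216Q^2(s+1)$ periods. Over one of them, say from $j$ to $j+K$, the sum $\sum_XH_X$ grows by at most $1/(72Q^2)$. Put $\eta(y)=|\rho_{j+K}(y)-\rho_j(y)|$, and write $\eta(Y)$ for its sum over a set $Y$. Pinsker's inequality in each gender gives
$$\eta(A\cup B\cup D)\le 3|T|\sqrt{2/(72Q^2)}=\gamma|T|/2. \tag{2}$$

Call a level $j$ box *dense* if the married fractions $r_A,r_B,r_D$ of its three groups are all at least $2^{-s-4}$. At most $3n/2^{s+4}\le|T|/2$ families lie in other boxes.

For a dense box, each number $Q2^{s+4}r_A/r_X$ lies in $[Q,Q2^{2s+8}]$. It can therefore be rounded up to an element of $\Gamma$ by a factor at most $1+\gamma$. So some level $\ell$ with $j<\ell\le j+K$ satisfies
$$\lambda\le r_XU_X(\ell)\le(1+\gamma)\lambda\quad\text{for all }X,\qquad\text{where }\lambda=r_AU_A(\ell). \tag{3}$$

Split each dense box into its sub-boxes of level $\ell-1$, using its own value of $\ell$. The resulting boxes have disjoint spans and contain at least $|T|/2$ families. By (2), one of them, $P$, satisfies
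$$\sum_X\eta(I_X(P))\le\gamma|P|. \tag{4}$$
Take $\ell$, $\lambda$ and $r_X$ from the dense box containing $P$.

Property 1 follows from $|P|\ge90Z_\ell$ and $\lambda W\le Z_\ell$.

A level $\ell$ group $v\subseteq I_X(P)$ is a union of level $j+K$ groups. So its number of married players differs from $r_X|v|$ by at most $\eta(v)$. Summing over $v$ and using (4) gives $r_X|I_X(P)|\le(1+\gamma)|P|$. By (3), this implies property 2.

Finally, (3) gives
$$|\mathrm{load}(v)-\mathrm{cap}(v)|\le\eta(v)/\lambda+\gamma\,\mathrm{cap}(v).$$
The total error is therefore at most $\gamma mW+3\gamma(1+\gamma)mW\le5\gamma mW$. ∎

### 3.5 Isolating a copy of the gadget

Fix $\ell$, $P$, $\lambda$ and $m$ from Lemma 3.6, and write $c=c_\ell$. All families in this subsection belong to $P$, and each has weight $1/\lambda$. Call a cell *good* if its error is at most $500\gamma W$. Call a family *regular* if its three members lie in plain groups of good cells.

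**Lemma 3.7.** There are regular families $f^-$ and $f$ with $1\le c(f_X)-c(f^-_X)\le40$ for every $X$.

*Proof.* At most $m/100$ cells are not good, and their total load is at most $mW/100+5\gamma mW$. The groups that are not plain have total load at most $3(1+\gamma)mW/10+5\gamma mW$. Since $P$ has weight $mW$ and $\gamma\le1/500$, the regular families have weight at least $2mW/3$.

No two families $g,g'$ satisfy both $c(g_X)<c(g'_X)$ and $c(g'_{X^+})<c(g_{X^+})$, since $g_X$ would displace $g'_X$. Any two genders are consecutive in the cyclic order. Hence the regular families can be ordered so that all three cell numbers are nondecreasing.

Scan them in this order. Select the first family, and then each family whose three cells are all later than those of the last selection. Every family shares a cell with a selected one, and a good cell has load at most $2W$. So at least $m/9$ families are selected.

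As $m\ge90$, there are at least $m/10$ consecutive pairs of selections. Their increments, summed over all pairs and genders, total at most $3(1+\gamma)m\le4m$. Some pair therefore has total increment at most $40$. ∎

Put $i_X=c(f_X)$, and let $\iota$ be the residue of $(i_A,i_B,i_D)$ modulo $41$. The groups $(\iota,u)$ in these three cells are live and form one copy of the gadget. Call their married members *active*.

**Lemma 3.8.** The successor of an active player of gender $X$ has cell number at least $i_{X^+}$.

*Proof.* By symmetry, suppose that $g_A$ is active and $c(g_B)<i_B$.

The woman $f_A$ clearly prefers $g_B$ to $f_B$, but she does not displace $g_A$. Both women lie in cell $i_A$, and $f_A$ is plain. So the group of $g_D$ must list the group of $g_A$. In particular, the group of $g_D$ is live with label $\iota$, and $c(g_D)\equiv i_D\pmod{41}$.

If $c(g_D)<i_D$, then $c(g_D)\le i_D-41<c(f^-_D)$. Since also $c(f^-_A)<c(g_A)$, the dog $g_D$ would displace $f^-_D$. Hence $c(g_D)\ge i_D$.

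The man $g_B$ does not displace $f_B$, although $f_A$ clearly prefers him. So he does not clearly prefer $f_D$ to $g_D$. Since $f_D$ is plain and $g_D$ is not, we must have $c(g_D)=i_D$, and the group of $g_B$ must list the group of $g_D$. Thus $c(g_B)\equiv i_B\pmod{41}$.

It follows that $c(g_B)\le i_B-41<c(f^-_B)$. Since also $c(f^-_D)<c(g_D)$, the man $g_B$ displaces $f^-_B$. This contradicts (R2). ∎

*Proof of Theorem 3.1.* In each family of $P$, replace every active member by its type and every other member by $*$. With weight $1/\lambda$ per family, this gives an assignment for the gadget. The cells $i_A,i_B,i_D$ are good, so its error is at most $1500\gamma W\le\delta_2N$.

Suppose that a type $u$ wants a type $v$. By Lemma 3.8 and rules 1 and 2, some active player of type $u$ clearly prefers every member of the active group of type $v$ to its own successor. By (R1), the assignment is therefore stable. Lemma 3.2 yields a solution of the system.

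Every choice above ranges over polynomially many candidates, and can be made by testing the stated inequalities. ∎

## 4 Existence and Completeness

The following is a short consequence of known results.

**Lemma 4.1.** Every 3GSM instance, and every instance with complete cyclic preferences, has a stable submarriage with at least $n/3$ families. Finding one is in PPAD.

*Proof.* In the cyclic case, pass to the consistent extension. By [1], there are weights $x\ge0$ on the triples with total at most $1$ at each player, such that every triple $e$ has a member $y$ with
$$\sum_{e'\ni y,\ e'\succeq_y e}x(e')=1.$$
Finding such weights is in PPAD [7].

If each gender had a player of total weight less than $1$, the triple of these players would have no such member. So the weights sum to $n$.

Let $S$ be a maximal set of disjoint triples of positive weight. Every triple of positive weight meets $S$, so $3|S|\ge n$. For any triple $e$ of married players, the member $y$ above likes its own family at least as much as $e$. Hence $S$ is stable. ∎

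*Proof of Theorem 1.1.* Membership in PPAD is Lemma 4.1. For hardness, apply Lemma 2.2 and Theorem 3.1 with $s=\lceil\log_2(1/\varepsilon)\rceil$ and $h=(2n_0)^{\lceil3/\delta\rceil}$. Then $n$ is polynomial in $N$, and $n^{3-\delta}\le h^3n_0^3/h^\delta\le h^3/8$. ∎

*Proof of Theorem 1.2.* Take $h=2$ and $s=\max(4,\lceil\log_2N\rceil)$. Then $\log_2n\le C's^4$ for a constant $C'$. Put $c=(C')^{-1/4}/2$.

By Lemma 4.1, an algorithm with the stated approximation factor returns at least $2^{-s/2}n/3\ge n/2^s$ families. Theorem 3.1 then solves the system in time $2^{O(\log^4N)}$. By Lemma 2.2 and Theorem 2.1, all of PPAD is solvable in quasipolynomial time. ∎

*Proof of Corollary 1.3.* Use the consistent extension of the constructed preferences. A submarriage has at least as many unstable triples in the extension as in the cyclic instance, so Theorem 3.1 still applies. Lemma 4.1 also holds for the extension. ∎

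## 5 Concluding Remarks and Open Questions

Our instances are close to trivial ones. If all players of each gender share one ranking, then marrying players of equal rank is stable. In Theorem 3.1, every ranking comes from the numerical order by permuting players within consecutive blocks of size at most $Z_1\le n/2^s$.

We have not obtained a polynomial hardness factor. Each level multiplies the size of the instance by at least $N$, which is the main obstacle.

**Open Problem 5.1.** Is it PPAD-hard to find a stable submarriage with $n^{1-c}$ families, for some $c>0$?

Our proof also uses the division into genders.

**Open Problem 5.2.** Does Corollary 1.3 extend to three person stable assignment with consistent preferences?

## Appendix A: Hardness of Truncated Systems

*Proof of Lemma 2.2.* There is a finite set of continuous functions $[0,1]^2\to[0,1]$ such that each gate is $\varepsilon_0$-satisfied whenever its output is within $\varepsilon_0/2$ of the appropriate function of its inputs.

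- For an arithmetic gate, use its operation, with the parameter rounded to a grid of mesh $\varepsilon_0/2$.
- For a comparison, use $[\frac12+(y-x)/(2\varepsilon_0)]$.
- For a Boolean gate, apply $x\mapsto[3x-1]$ to the inputs, followed by maximum, minimum or complement.

Let $\mathcal F$ be the class of functions computed by finite acyclic systems of equations $z=[\beta-\sum z_i]$, with $\beta$ a positive rational. These equations compute $1-x$ and the constant $1$. They therefore compute $[\beta+\sum a_ix_i]$ for all integers $a_i$ and all rational $\beta$. Since
$$\max(x,y)=[x+[y-x]],\qquad \min(x,y)=[x-[x-y]],$$
the class $\mathcal F$ is a lattice.

For any two distinct points, some $[\beta+ax_i]$ is $0$ at the first and $1$ at the second. Taking a maximum and a minimum with constants gives any two rational values in $[0,1]$ at these points. By the lattice form of the Stone–Weierstrass theorem, each gate function is within $\varepsilon_0/4$ of a member of $\mathcal F$.

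Fix one acyclic system for each gate function. All operations are Lipschitz. So there is a constant $\varepsilon'>0$ such that a gate is $\varepsilon_0$-satisfied whenever the equations of its system have total error at most $\varepsilon'$.

Now take a circuit with $G$ gates. At most $\delta_0G/2$ nodes are read more than $4/\delta_0$ times. Fix these nodes to $0$ and give up the gates that output them. Also fix to $0$ every node that is not an output.

Replace each remaining gate by its system, dropping terms fixed to $0$. This gives a truncated system with $N=O(G)$ variables and bounded occurrences. Rounding a solution to a fixed fine grid leaves total error at most $2\delta_1N$. At most $2\delta_1N/\varepsilon'$ of the remaining gates then fail, which is at most $\delta_0G/2$ for small enough $\delta_1$. ∎

## Appendix B: The Cyclic Gadget

We prove Lemma 3.2. We first encode the system in a tripartite hypergraph with preferences, as is usual in this area [5, 7]. We then add helper types that force families to follow its edges. Lam and Plaxton [9] also use helper players to pass from incomplete to complete cyclic lists. Our helpers work instead by counting, so that they tolerate weights and errors.

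### B.1 The core

For each variable $j$, create vertices $v_{j,0},\dots,v_{j,2d+2}$, which are women for even second index and men for odd second index. Create dogs $\tau_{j,0},\dots,\tau_{j,2d+1}$ and *chain edges*
$$e_{j,k}=\{v_{j,k},v_{j,k+1},\tau_{j,k}\},\qquad 0\le k\le2d+1.$$
Give each occurrence of $z_i$ on a right-hand side its own odd index $k$ with $3\le k\le2d+1$. If the occurrence is in equation $j$, add a *wire*: an edge consisting of $\tau_{i,k}$, $v_{j,0}$ and a new man.

The capacity of $v_{j,0}$ is $\beta_j$, and all other capacities are $1$. The vertices rank their edges as follows.

- The vertex $v_{j,0}$ ranks its wires first, in any order, and $e_{j,0}$ last.
- For $1\le k\le 2d+1$, the vertex $v_{j,k}$ prefers $e_{j,k-1}$ to $e_{j,k}$.
- A dog prefers its chain edge to its wire.

Degrees are bounded, and two edges share at most one vertex.

Moreover, *a woman, a man and a dog who pairwise share edges form an edge*. Otherwise they lie pairwise in three distinct edges. The man then has degree two, so he is some $v_{j,k}$ with $k$ odd, and his edges are $e_{j,k-1}$ and $e_{j,k}$. The third edge contains the dog of one of these, so it is the wire at $\tau_{j,k}$, and $k\ge3$. It must also contain $v_{j,k-1}$, which lies in no wire. This is a contradiction.

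For nonnegative edge weights $x$, define the *residual* of an edge by
$$R(e)=\min_{v\in e}\Big(\mathrm{cap}(v)-\sum_{e'\ni v,\ e'\succeq_v e}x(e')\Big).$$

**Lemma B.1.** At $z_j=\min(1,x(e_{j,0}))$, the total error of the system is $O(\sum_e|R(e)|)$.

*Proof.* Let $\sigma_p$ be the total weight of the first $p$ wires at $v_{j,0}$, and let $\sigma$ be the weight of all of them. Suppose that the $p$th wire $w_p$ contains $\tau_{i,k}$. The definition of $R$ gives
$$x(e_{j,k'})=1-x(e_{j,k'-1})-R(e_{j,k'})\qquad(k'\ge1),$$
$$\sigma_p=\min\big(\sigma_{p-1}+1-x(e_{i,k}),\ \beta_j\big)-R(w_p),$$
$$x(e_{j,0})=\min(\beta_j-\sigma,\ 1)-R(e_{j,0}).$$

If all residuals vanish, then $1-x(e_{i,k})=z_i$ for odd $k$. Hence $\sigma=\min(\sum_{i\in\mathrm{In}(j)}z_i,\beta_j)$, and equation $j$ holds.

In general, every operation here is Lipschitz. So the error of equation $j$ is at most a constant times the sum of $|R|$ over chain $j$, its incoming wires, and the chains feeding them. Each edge is counted a bounded number of times. ∎

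### B.2 The helpers

Every core vertex $u$ becomes a type, also written $u^1$. Its list begins with its successors in its edges, in its order of preference for those edges. These successors are distinct.

For $u$ of gender $X$, add four helper types as follows.

| type | gender | capacity | list |
|---|---|---|---|
| $u^1=u$ | $X$ | $\mathrm{cap}(u)$ | core successors, then $u^3$ |
| $u^2$ | $X^-$ | $2\,\mathrm{cap}(u)$ | $u^1$ |
| $u^3$ | $X^+$ | $3\,\mathrm{cap}(u)$ | $u^2$, then $u^5$ |
| $u^4$ | $X$ | $4\,\mathrm{cap}(u)$ | $u^3$ |
| $u^5$ | $X^-$ | $5\,\mathrm{cap}(u)$ | $u^4$ |

The capacities have a bounded common denominator $q$ and sum to $O(N)$.

*Proof of Lemma 3.2.* Take a stable assignment with error $E$. Below, "triple" means a triple of positive weight.

Call a core vertex $u$ *sound* if the load of each of $u^1,\dots,u^5$ differs from its capacity by less than $\mathrm{cap}(u)/2$. Only $O(E)$ vertices are unsound.

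Let $u$ be sound. Its five loads are strictly increasing. So for $i=2,\dots,5$, some triple contains $u^i$ but not its first choice $u^{i-1}$. Thus $u^i$ wants $u^{i-1}$.

Stability applied to $u^3,u^5,u^4$ shows that $u^3$ does not want $u^5$. Applied to $u^1,u^3,u^2$, it shows that $u^1$ does not want $u^3$. Hence *in every triple, $u$ and $u^3$ have only listed successors*.

Call a core edge *safe* if all core vertices within distance two of it are sound. Degrees are bounded, so only $O(E)$ edges are unsafe.

Let $u$ belong to a safe edge, and consider a triple containing $u$. The successor of $u$ is either $u^3$ or a core vertex $v$. In the second case, the successor $w$ of $v$ is listed by $v$. It cannot be $v^3$, because $v^3$ would then have the unlisted successor $u$. So $w$ is a sound core vertex, and it lists $u$. The three vertices pairwise share edges, so the triple is a core edge.

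Let $x(e)$ be the weight that the assignment gives to the core edge $e$. If $e$ is safe, stability gives a vertex $u\in e$ that does not want its successor in $e$. By the previous paragraph, all the load of $u$ lies on edges $e'\succeq_u e$. At each other vertex of $e$, the corresponding sum is at most that vertex's load. Therefore
$$|R(e)|\le\sum_{u\in e}|\mathrm{load}(u)-\mathrm{cap}(u)|.$$
For an unsafe edge, the same bound holds after adding a constant.

Summing over all edges gives $\sum_e|R(e)|=O(E)$. By Lemma B.1, the system has total error $O(E)$. For a small enough constant $\delta_2$, this is at most $\delta_1N$ whenever $E\le\delta_2N$. ∎
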